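# A Note on Cut Vertices and the Lasso for Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_1$-penalised likelihood estimator of a Gaussian graph soft-thresholds covariances, and Meinshausen (2005) showed that it can be inconsistent. We ask how much of this failure is due to the scale on which the thresholding is done. Thresholding correlations on Fisher's $z$-scale keeps the problem convex. For every graph on $p$ nodes and every large enough penalty, this estimator has with high probability no edge across a cut vertex, once the sample size exceeds a multiple of $\log p$ that depends only on the largest absolute correlation. Trees and block graphs are then estimated consistently without an irrepresentable condition. On every other graph, each rule with a continuous positive weight depending on the absolute marginal correlation is inconsistent for some covariance matrix, if the penalty tends to zero. On four nodes, a single covariance matrix makes every sign-symmetric entrywise rule inconsistent, whatever the size of the penalty.

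## 1 Introduction

Consider $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$ in dimension $p\ge3$, and write $K=\Sigma^{-1}$. The graph $\mathcal G=(\Gamma,E)$ on $\Gamma=\{1,\dots,p\}$ joins $a\ne b$ when $K_{ab}\neq0$. Let $R$ be the correlation matrix obtained from $n^{-1}\sum_iX_iX_i^T$. All estimators below are functions of $R$, so we take $\Sigma_{aa}=1$. The graphical Lasso (Yuan and Lin, 2007; Banerjee et al., 2008) for standardised data is

$$\hat K^\lambda=\arg\min_{M\succ0}\Big\{\operatorname{tr}(RM)-\log\det M+\lambda\sum_{a\ne b}|M_{ab}|\Big\}.\tag{1.1}$$

Meinshausen (2005) noted that its inverse is a soft-thresholded version of the empirical covariances. He deduced that small penalties can select a false edge in the *diamond*, the complete graph on four nodes with one edge removed. Ravikumar et al. (2011) proved consistency under an irrepresentable condition, with a sample size of order $d^2\log p$ for maximal degree $d$. That condition can fail on a path with three nodes.

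Known remedies use a non-convex penalty or a pilot estimate of $K$ (Fan et al., 2009; Loh and Wainwright, 2017). Penalising partial correlations (Carter et al., 2024) is also non-convex, and has an irrepresentable condition of its own (Bogdan et al., 2025).

The soft-thresholding description suggests something simpler. The estimator (1.1) moves a correlation of $0.9$ as far as a correlation of $0.1$, and there is no evident reason for this. *If each correlation is thresholded by an amount that depends on its own value, which graphs can be recovered for all covariance matrices?*

The answer is the class of *block graphs*, in which every maximal 2-connected subgraph is complete. This class contains all forests. The statement concerns penalties tending to zero and the regular rules of Section 2, and a single rule, based on Fisher's $z$-transform, covers the whole class. For (1.1) itself, the corresponding class contains only disjoint unions of complete graphs. The positive half follows from a finite-sample result for arbitrary graphs, which says that the Fisher rule respects every cut vertex (Theorem 1). The negative half says that Meinshausen's diamond and the chordless cycles obstruct all regular rules (Theorem 2). For the diamond we also remove the assumptions of regularity and of a small penalty (Theorem 3).

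The closest earlier results are decompositions of the Lasso solution. It splits over the connected components of the thresholded sample covariance graph (Witten et al., 2011; Mazumder and Hastie, 2012). Under further conditions it has a closed form if that graph is acyclic (Fattahi and Sojoudi, 2019), and under sign constraints it splits at the bridges of that graph (Wang et al., 2023). The thresholded graph need not share the cut vertices of $\mathcal G$, even if $\mathcal G$ is a tree and $R=\Sigma$. Our decomposition is over the true graph and needs no sign constraint. Trees can of course be learned by methods that assume a tree (Chow and Liu, 1968), whereas the estimator here is told nothing about $\mathcal G$. The idea of thresholds proportional to standard errors is taken from covariance estimation (Cai and Liu, 2011).

## 2 Lasso Estimators on Other Scales

Given intervals $[l_{ab},u_{ab}]$ with $l_{ab}<R_{ab}<u_{ab}$, define

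$$\hat\Sigma=\arg\max\{\log\det M:\ M\succ0,\ M_{aa}=1,\ l_{ab}\le M_{ab}\le u_{ab}\text{ for }a\ne b\}.\tag{2.2}$$

Let $\hat K=\hat\Sigma^{-1}$, and let $\hat E$ be its edge set. Problem (2.2) is the dual of (1.1) with the penalty replaced by the weighted, possibly asymmetric $\ell_1$-penalty

$$\sum_{a\ne b}\max\{(l_{ab}-R_{ab})M_{ab},\,(u_{ab}-R_{ab})M_{ab}\}.$$

Lauritzen and Zwiernik (2022) give an algorithm for such penalties.

A *regular rule* assigns to a penalty $\lambda>0$ and a correlation $r\in(-1,1)$ endpoints $l_\lambda(r)<r<u_\lambda(r)$ such that

$$\frac{r-l_\lambda(r)}{\lambda}\to w(r),\qquad\frac{u_\lambda(r)-r}{\lambda}\to w(r)\qquad(\lambda\downarrow0),$$

locally uniformly in $r$. The *weight* $w$ is required to be even, continuous and positive on $(-1,1)$. Applying the rule to each $R_{ab}$ gives estimates $\hat\Sigma^\lambda$, $\hat K^\lambda$ and $\hat E^\lambda$. The Lasso (1.1) has $w=1$. With $z=\tanh^{-1}$, the *Fisher rule* is given by the constraints

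$$|z(M_{ab})-z(R_{ab})|\le\lambda,\tag{2.3}$$

and has $w(r)=1-r^2$.

**Description of the solutions.**

The following is Proposition 1 of Meinshausen (2005) for general intervals.

**Proposition 1** *Problem (2.2) has a unique solution, even if $R$ is singular. It is the only feasible matrix such that, for $a\neq b$,*

$$\hat K_{ab}>0\ \Rightarrow\ \hat\Sigma_{ab}=u_{ab},\qquad \hat K_{ab}<0\ \Rightarrow\ \hat\Sigma_{ab}=l_{ab}.$$

*Proof.* The matrix $(1-t)R+tI$ is feasible for small $t>0$. The determinant therefore attains its maximum over the compact closure of the feasible set at a positive definite matrix. The objective is strictly concave with gradient $M^{-1}$, and the display states the first-order conditions on a box. □

**Blocks.**

The *blocks* of $\mathcal G$ are the node sets of its maximal connected subgraphs that have no cut vertex of their own. Two nodes are *separated* if they share no block. Then either they lie in different components, or some third node lies on every path between them.

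Suppose a positive definite correlation matrix $M^B$ is given on each block $B$. There is exactly one positive definite $M$ that has these submatrices and whose inverse vanishes at separated pairs. We call it their *gluing*. It satisfies

$$(M^{-1})_{ab}=\{(M^B)^{-1}\}_{ab}\qquad\text{for distinct }a,b\in B,\tag{2.4}$$

$$M_{ab}=M_{ac}M_{cb}\qquad\text{if $c$ lies on every path from $a$ to $b$,}\tag{2.5}$$

and $M_{ab}=0$ between components.

These facts are standard (Lauritzen, 1996). Order the blocks so that each meets the union of its predecessors in at most one node. Multiply their Gaussian densities in turn, dividing each time by the marginal density of the shared node. This gives existence and (2.4), and (2.5) is the Markov property. Uniqueness holds because a positive definite matrix is determined by its diagonal, its entries on a set of pairs, and the vanishing of its inverse at all other pairs (Dempster, 1972). In particular, $\Sigma$ is the gluing of its own submatrices $\Sigma_B$.

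## 3 Consistency

Fix $0<\alpha<1$ and put

$$\rho_{\max}=\max_{a\ne b}|\Sigma_{ab}|,\qquad A=\Big(\frac{1+\rho_{\max}}{1-\rho_{\max}}\Big)^2,\qquad\varepsilon=7\Big\{\frac{\log(p/\alpha)}{n}\Big\}^{1/2}.$$

The first theorem makes no assumption on the graph, its degrees or the eigenvalues of $\Sigma$.

**Theorem 1** *Suppose that $16A\varepsilon\le1$. With probability at least $1-\alpha$, the following holds simultaneously for all $\lambda\ge4A\varepsilon$. The Fisher estimate $\hat\Sigma^\lambda$ is the gluing of the Fisher estimates computed separately on the blocks of $\mathcal G$. In particular, $\hat E^\lambda$ contains no separated pair.*

*Proof.* By Lemma 1 below, with probability at least $1-\alpha$,

$$\max_{a\ne b}|z(R_{ab})-z(\Sigma_{ab})|\le\varepsilon.\tag{3.6}$$

Assume (3.6), and let $M$ be the gluing of the blockwise estimates. By (2.4), $M$ satisfies the conditions of Proposition 1 at pairs within a block. Its inverse vanishes at separated pairs, so it remains to check (2.3) there. Between components we have $M_{ab}=\Sigma_{ab}=0$, and (2.3) follows from $\varepsilon\le\lambda$.

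Put $h=\lambda+\varepsilon$. We show by induction on the distance in $\mathcal G$ that, within a component,

$$|z(M_{ab})-z(\Sigma_{ab})|\le\begin{cases}h&\text{if $a,b$ share a block,}\\ h-2\varepsilon&\text{if $a,b$ are separated.}\end{cases}$$

The first case follows from (2.3) on the block and (3.6). In the second case, choose a third node $c$ on every path from $a$ to $b$. Both $M$ and $\Sigma$ satisfy (2.5), and the bound $h$ holds for $(a,c)$ and $(c,b)$ by induction. Apply Lemma 2 below with $\zeta=z(\rho_{\max})$, so that $e^{4\zeta}=A$. Since $4h\ge16A\varepsilon$ and $1-e^{-x}\ge x/2$ on $[0,1]$,

$$|z(M_{ab})-z(\Sigma_{ab})|\le h-\frac{1-e^{-16A\varepsilon}}{4A}\le h-2\varepsilon.$$

Together with (3.6), this gives $|z(M_{ab})-z(R_{ab})|\le\lambda$ at separated pairs. Hence $M=\hat\Sigma^\lambda$. □

**Lemma 1** *If $\varepsilon\le1/16$, then (3.6) has probability at least $1-\alpha$.*

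*Proof.* Fix a pair of nodes, and let $x$ and $\hat x$ be the $z$-transforms of its population and sample correlations. Let $U$ and $V$ be its $2\times2$ population and sample covariance matrices, each multiplied by a scalar to have determinant one. Then $U_{12}=\sinh x$ and $(U_{11}U_{22})^{1/2}=\cosh x$, and likewise for $V$ and $\hat x$. By the inequality of arithmetic and geometric means,

$$\tfrac12\operatorname{tr}(U^{-1}V)=\tfrac12(U_{22}V_{11}+U_{11}V_{22})-U_{12}V_{12}\ge\cosh(\hat x-x).$$

The eigenvalues of $U^{-1}V$ are $s_1/s_2$ and $s_2/s_1$, where $s_1\ge s_2$ are the singular values of the whitened $n\times2$ data matrix. Thus $|\hat x-x|\le\log(s_1/s_2)$.

The whitened matrix has independent standard normal entries. By Theorem II.13 of Davidson and Szarek (2001), both singular values lie within $\sqrt2+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Take $t^2=2\log(p^2/\alpha)$. Then $\delta=(\sqrt2+t)/\sqrt n\le0.49\,\varepsilon$, and

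$$\log\frac{1+\delta}{1-\delta}\le\frac{2\delta}{1-\delta^2}\le\varepsilon.$$

A union bound over the $p(p-1)/2$ pairs finishes the proof. □

The next lemma explains the choice of scale. It is a real, quantitative form of the Schwarz–Pick inequality for the product map on the bidisc.

**Lemma 2** *Let $f(x,y)=z(\tanh x\,\tanh y)$. If $|x|,|y|\le\zeta$ and $|x'-x|,|y'-y|\le h$, then*

$$|f(x',y')-f(x,y)|\le h-e^{-4\zeta}(1-e^{-4h})/4.$$

*Proof.* With $r=|\tanh x|$ and $s=|\tanh y|$,

$$|\partial_xf|+|\partial_yf|=\frac{s(1-r^2)+r(1-s^2)}{1-r^2s^2}=\frac{r+s}{1+rs}=\tanh(|x|+|y|).$$

Integration along the segment bounds the difference by $\int_0^h\tanh(2\zeta+2t)\,dt$. Now use $\tanh v\le1-e^{-2v}$ for $v\ge0$. □

**Corollary 1** *Assume $16A\varepsilon\le1$, (3.6) and $\lambda\ge4A\varepsilon$. The Fisher rule has the following properties.*

*(i) If $\mathcal G$ is a forest and $\lambda+\varepsilon<\min_{E}z(|\Sigma_{ab}|)$, then $\hat E^\lambda=E$.*

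*(ii) Let all blocks have at most $m$ nodes, let $\mu$ be the smallest eigenvalue of any $\Sigma_B$, and let $\kappa=\min_E|K_{ab}|$. If $\lambda+\varepsilon<\kappa\mu^2/(2m)$, then $\hat E^\lambda\supseteq E$ and the estimated graph has the same blocks as $\mathcal G$. If $\mathcal G$ is a block graph, then $\hat E^\lambda=E$.*

*Proof.* On a block with two nodes, the edge is kept exactly when $|z(R_{ab})|>\lambda$. This proves (i).

For (ii), the entries of $\hat\Sigma^\lambda_B-\Sigma_B$ are at most $h=\lambda+\varepsilon$ in absolute value, so its operator norm is at most $mh$. By (2.4), $\kappa\le1/\mu$, and hence $mh\le\mu/2$. The two inverses therefore differ by at most $2mh/\mu^2<\kappa$ in operator norm. By (2.4) again, no edge is lost, and Theorem 1 excludes all separated pairs. □

Every forest whose edge correlations are at least $\rho_{\min}$ in absolute value is thus recovered with probability at least $1-\alpha$, using $\lambda=4A\varepsilon$, as soon as

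$$n\ge(112A/\rho_{\min})^2\log(p/\alpha).$$

The degrees do not enter this bound.

## 4 Inconsistency

We now show that no regular rule covers a larger class of graphs.

**The population case.**

Fix a weight $w$. Let $D$ be the symmetric matrix determined by

$$D_{aa}=0,\qquad D_{ab}=w(\Sigma_{ab})\operatorname{sign}(K_{ab})\ \text{ on edges},\qquad (KDK)_{ab}=0\ \text{ on non-edges}.\tag{4.7}$$

This square linear system is nonsingular for every $K\succ0$. Indeed, for a solution of the homogeneous system, $D$ and $KDK$ have disjoint supports, so $\operatorname{tr}(KDKD)=0$ and $D=0$.

Write $\Sigma_E$ for the vector of entries of $\Sigma$ on $E$. For $x$ near $\Sigma_E$, the implicit function theorem gives a positive definite correlation matrix $\Psi(x)$, smooth in $x$, that equals $x$ on $E$ and whose inverse vanishes at non-edges. It is the only such matrix, and $D$ is the derivative of $\Psi$ at $\Sigma_E$ in the direction $D_E$.

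By Proposition 1, $D$ is the direction in which a small penalty must move the population estimate if the graph is to stay correct. We call $\Sigma$ *unfavourable* if

$$|D_{ab}|>w(\Sigma_{ab})\qquad\text{for some non-edge }\{a,b\}.\tag{4.8}$$

For $w=1$ this is the mechanism found by Meinshausen (2005), and it violates the condition of Ravikumar et al. (2011).

**Example 1** (the path). Take the path $1-2-3$ with $\Sigma_{12}=\Sigma_{23}=r\in(0,1)$. Then $\Sigma_{13}=r^2$ and $D_{13}=-2r\,w(r)$. For the Lasso (1.1), this matrix is unfavourable whenever $r>1/2$.

Suppose instead that $w$ has no unfavourable matrix on the path. Then $w(r^2)\ge2r\,w(r)$, so $q(r)=w(r)/\{r\log(1/r)\}$ satisfies $q(r)\le q(r^2)$. Repeated squaring takes any $r\in[1/2,1)$ into $[1/4,1/2]$, where $q$ is bounded. Hence

$$w(r)=O(1-r)\qquad\text{as }r\uparrow1.\tag{4.9}$$

A rule that works on the path must therefore leave little room at strong correlations. The next two examples exploit this.

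**Example 2** (the diamond). Let $M$ be a $4\times4$ positive definite correlation matrix with $(M^{-1})_{14}=0$. Put $\tau=M_{23}$, $s=(M_{12},M_{13})^T$ and $s'=(M_{24},M_{34})^T$. The coefficients in the regression of node 1 on nodes 2 and 3 are

$$\beta=(1-\tau^2)^{-1}(s_1-\tau s_2,\ s_2-\tau s_1)^T,$$

and the residual variance is $v=1-\beta^Ts>0$. Define $\beta'$ and $v'$ from $s'$ in the same way. The entries of $M^{-1}$ at the pairs $12,13$ are $-\beta/v$, those at $24,34$ are $-\beta'/v'$, and

$$M_{14}=\beta^Ts',\qquad(M^{-1})_{23}=-\frac{\tau}{1-\tau^2}+\frac{\beta_1\beta_2}{v}+\frac{\beta_1'\beta_2'}{v'}.\tag{4.10}$$

Meinshausen's matrix has $\tau=0$ and $s=s'=(\rho,\rho)^T$, with $0<\rho<1/\sqrt2$. Here $\Sigma_{14}=2\rho^2$, and differentiation of (4.10) gives

$$D_{14}=-4\rho\,w(\rho)-2\rho^2w(0).$$

Under (4.9), $w(2\rho^2)\to0$ as $\rho\uparrow1/\sqrt2$, while $D_{14}$ stays away from zero. The matrix is then unfavourable for $\rho$ close to $1/\sqrt2$.

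**Example 3** (the cycle). Let $k\ge4$, and take $d_1,\dots,d_k>0$ with sum $L<\pi$. Put $x_1=0$ and $x_{i+1}=x_i+d_i$, and for $1\le a,b\le k$ define

$$\Sigma_{ab}=F(|x_a-x_b|,L),\qquad F(d,L)=\cos d-\sin d\,\cot(L/2).$$

As $L\uparrow\pi$, these matrices approach the boundary in the cycle completion problem of Barrett et al. (1993).

We first show that $\Sigma$ is positive definite and that its graph is the $k$-cycle. Note that $F(L-d,L)=-F(d,L)$. Extend $g(x)=F(|x-x_b|,L)$ from $[0,L]$ by $g(x+L)=-g(x)$. Then $g''=-g$ except at $x_b$ modulo $L$, and at $x_b$ the derivative drops by $2\cot(L/2)$. With $d_0=d_k$ and $x_0=-d_k$, solving $g''=-g$ on the two intervals next to $x_i$ gives

$$g'(x_i-)-g'(x_i+)=(\cot d_{i-1}+\cot d_i)\,g(x_i)-\frac{g(x_{i-1})}{\sin d_{i-1}}-\frac{g(x_{i+1})}{\sin d_i}.$$

Hence $T\Sigma=2\cot(L/2)\,I$, where $T$ is symmetric with entries

$$T_{ii}=\cot d_{i-1}+\cot d_i,\qquad T_{i,i+1}=-1/\sin d_i\quad(i<k),\qquad T_{1k}=1/\sin d_k,$$

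and zeros elsewhere. In particular, $T$ is nonsingular on the whole convex set of parameters. If all $d_i$ equal $d$, its eigenvalues are $2\{\cos d-\cos((2j+1)\pi/k)\}/\sin d$, which are positive because $d<\pi/k$. So $T$ and $\Sigma$ are positive definite for all parameters.

We have $\Sigma_{i,i+1}=F(d_i,L)$ with $K_{i,i+1}<0$, and $\Sigma_{1k}=-F(d_k,L)$ with $K_{1k}>0$. Thus $D$ is the derivative of $\Sigma$ in a direction $(\dot d_i)$, with $\dot L=\sum_i\dot d_i$, that solves

$$\partial_dF(d_i,L)\,\dot d_i+\partial_LF(d_i,L)\,\dot L=-w(F(d_i,L)),\qquad i=1,\dots,k.$$

This system depends continuously on the parameters up to $L=\pi$. There it reads

$$\dot d_i-\dot L/2=\gamma(d_i),\qquad\text{where }\gamma(d)=w(\cos d)/\sin d.$$

It is nonsingular, and summation gives $\dot L/2=-\sum_i\gamma(d_i)/(k-2)$. In the limit $L\uparrow\pi$, therefore,

$$\frac{D_{13}}{\sin(d_1+d_2)}\to\frac{\sum_i\gamma(d_i)}{k-2}-\gamma(d_1)-\gamma(d_2),\qquad\frac{w(\Sigma_{13})}{\sin(d_1+d_2)}\to\gamma(d_1+d_2).$$

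Choose the limit point with $d_1=d_2=\theta$ and all other $d_i$ equal to $(\pi-2\theta)/(k-2)$. Under (4.9), $\gamma(\theta)\to0$ as $\theta\downarrow0$. The first limit then tends to $\gamma(\pi/(k-2))>0$ and the second to zero. Fixing a small $\theta$, and then taking $L$ close to $\pi$, gives an unfavourable matrix.

**Proposition 2** *If an induced subgraph of $\mathcal G$ carries an unfavourable matrix, then so does $\mathcal G$. For every weight $w$, every graph that is not a block graph carries an unfavourable matrix.*

*Proof.* Let $K_H$ be the concentration matrix of an unfavourable matrix on an induced subgraph $H$. Extend it by an identity matrix, and place the value $t$ at all edges of $\mathcal G$ that are not in $H$. Rescale so that the inverse has unit diagonal. For small $t>0$, the result is positive definite, has graph $\mathcal G$, and has signs that do not depend on $t$.

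With these signs held fixed, system (4.7) is continuous and nonsingular down to $t=0$. At $t=0$ the concentration matrix is block diagonal, so the restriction of the solution to $H$ solves (4.7) for $K_H$. The strict inequality (4.8) thus persists for small $t>0$.

A graph that is not a block graph has an induced diamond or an induced cycle of length at least four (Bandelt and Mulder, 1986). To see this, take a shortest cycle whose nodes do not form a clique; one exists in any incomplete block. If it has a chord, the two shorter cycles so formed span cliques. The chord and two non-adjacent nodes of the cycle then induce a diamond.

In either case $\mathcal G$ also has an induced path with three nodes. If that path carries an unfavourable matrix, we are done. Otherwise (4.9) holds, and Example 2 or 3 applies. □

By Example 1, the Lasso (1.1) has an unfavourable matrix on every graph that is not a disjoint union of complete graphs.

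**Finite samples.**

**Theorem 2** *Consider a regular rule and an unfavourable $\Sigma$. Such a matrix exists on every graph that is not a block graph. There is a $\lambda_0>0$ such that*

$$\limsup_{n\to\infty}P(\hat E^\lambda=E\text{ for some }0<\lambda\le\lambda_0)\le1/2.$$

*If $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$, then $P(\hat E^{\lambda_n}=E)\to0$.*

*Proof.* Existence is Proposition 2. Suppose that $2\eta=D_{ab}-w(\Sigma_{ab})>0$ at a non-edge; the case $D_{ab}<-w(\Sigma_{ab})$ is symmetric. Write $o(1)$ for terms that vanish as $(R,\lambda)\to(\Sigma,0)$.

Since $\hat\Sigma^\lambda=\Sigma+o(1)$, the signs of $\hat K^\lambda$ and $K$ agree on $E$. Proposition 1 gives $\hat\Sigma^\lambda_E=R_E+\lambda\{D_E+o(1)\}$. If $\hat E^\lambda=E$, then $\hat\Sigma^\lambda=\Psi(\hat\Sigma^\lambda_E)$, and feasibility at $\{a,b\}$ requires

$$\Psi_{ab}(R_E)+\lambda\{D_{ab}+o(1)\}\le R_{ab}+\lambda\{w(\Sigma_{ab})+o(1)\}.$$

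For $R$ in a fixed neighbourhood of $\Sigma$ and $\lambda\le\lambda_0$, the event $\hat E^\lambda=E$ therefore implies

$$N:=\Psi_{ab}(R_E)-R_{ab}\le-\eta\lambda.$$

The off-diagonal part of $\sqrt n(R-\Sigma)$ has a nondegenerate centred normal limit. The statistic $N$ vanishes at $R=\Sigma$ and has derivative $-1$ in $R_{ab}$. So $\sqrt nN$ has a centred normal limit with positive variance, and both claims follow. □

Call a rule *consistent on $\mathcal G$* if, for each $\Sigma$ with graph $\mathcal G$, some possibly data-dependent penalty tending to zero in probability selects $E$ with probability tending to one.

**Corollary 2** *Some regular rule is consistent on $\mathcal G$ if and only if $\mathcal G$ is a block graph. In that case the Fisher rule is consistent, with any $\lambda_n\to0$ such that $\sqrt n\,\lambda_n\to\infty$.*

*Proof.* Necessity is Theorem 2. For sufficiency, apply Corollary 1(ii) with $\alpha\to0$ so slowly that $4A\varepsilon\le\lambda_n$ eventually. □

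**Penalties of any size.**

The restriction to small penalties matters, even for the original example. Take $\rho=1/4$ in Example 2, which is unfavourable for (1.1), and let $R=\Sigma$ and $\lambda=1/20$. Proposition 1 and (4.10) show that the solution has $s=s'=(1/5,1/5)^T$, $\tau=1/20$ and $\hat\Sigma_{14}=8/105$. Its graph is the true diamond.

A different matrix on the diamond rules out this escape, and needs no regularity of the rule. Let $\Sigma^\circ$ have $\Sigma^\circ_{23}=-1/3$ and all other correlations equal to $1/3$. By (4.10) its graph is the diamond, and $\det\Sigma^\circ=32/81$.

An *entrywise rule* is any pair of measurable functions with $l(r)<r<u(r)$ on $(0,1)$. It uses the interval $[l(r),u(r)]$ if $R_{ab}=r$, and its mirror image if $R_{ab}=-r$. This includes unbounded weights such as $1/|r|$.

**Theorem 3** *Let $\Sigma=\Sigma^\circ$. There is a constant $c>0$ such that, for every sequence of entrywise rules $(l_n,u_n)$,*

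$$\liminf_{n\to\infty}P(\hat E\ne E)\ge c.$$

*The same bound holds for the probability that all entrywise rules with nondecreasing $l$ fail simultaneously. It thus covers any data-dependent choice among those rules.*

*Proof.* Let $Z$ have the six coordinates $\sqrt n(|R_e|-1/3)$. The Wishart density of the sample covariance matrix, centred and scaled, converges locally uniformly to a normal density. By a change of variables and Scheffé's lemma, $Z$ converges in total variation to a nondegenerate normal law, with density $\varphi$ say.

On the cube $Q=(-1,0)^6$, consider the set where $l_n(1/3+Z_e/\sqrt n)$ is maximal at $e=14$. By permutation symmetry it has Lebesgue measure at least $1/6$. The signs of $R$ are correct with probability tending to one. So for large $n$, Lemma 3 below applies on this set, and the first claim holds with $c=\inf_Q\varphi/6$. For the second claim, use the subset of $Q$ where $Z_{14}$ is the largest coordinate. □

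**Lemma 3** *Suppose that $R$ has the signs of $\Sigma^\circ$, that $\det R>1/3$, and that $0.3<|R_e|<1/3$ for all six pairs $e$. If $l(|R_e|)$ is maximal at $e=14$, then $\hat E\ne E$.*

*Proof.* Suppose that $\hat E=E$. Apply the notation of Example 2 to $\hat\Sigma$, and put $y=l(|R_{14}|)<1/3$. As $R$ is feasible,

$$1-\tau^2\ge\det\hat\Sigma\ge\det R>1/3,$$

so $|\tau|<0.9$. By Proposition 1, $\beta_i<0$ puts $s_i$ at its upper endpoint, which exceeds $0.3$. Likewise, $\beta_i>0$ puts $s_i$ at its lower endpoint, which is at most $y$.

If $\beta_1<0$, then $0.3<s_1<\tau s_2$. Hence $|s_2|>1/3$ and $|s_2|>s_1$, so $\beta_2$ has the sign of $s_2$. A positive sign forces $s_2\le y<1/3$, and a negative sign forces $s_2>0.3$. Both are contradictions. By symmetry all entries of $\beta$ and $\beta'$ are positive, and all entries of $s$ and $s'$ are at most $y$.

If $\hat K_{23}<0$, then $\tau$ is at its lower endpoint, which is negative, and (4.10) gives $\hat K_{23}>0$. So $\hat K_{23}>0$, and $\tau=-l(|R_{23}|)\ge-y$. Now $0<\beta_1+\beta_2=(s_1+s_2)/(1+\tau)$ shows that $y>0$. Since $y<1/3$,

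$$\hat\Sigma_{14}=\beta^Ts'\le y(\beta_1+\beta_2)\le\frac{2y^2}{1-y}<y.$$

This contradicts the constraint $\hat\Sigma_{14}\ge y$. □
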